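# The Price of Heterogeneity in Coded Matrix-Vector Multiplication with Limited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Heterogeneous Coded Matrix Multiplication (HCMM), work is interchangeable: any workers that together hold as many coded entries as the matrix has can deliver its product with a vector. HCMM achieves this by sending the whole vector to every worker. We show that this property fails when workers of different sizes must also communicate efficiently, and we determine the loss.

Suppose that $L$ plentiful types of workers hold tiles that are large, but small relative to the matrix, and that the $L$ tile widths are far apart. The worst-case load for which the master must wait tends to exactly $V_L$ times the size of the matrix, where $V_1=1$ and $V_{L+1}=V_L/(1-e^{-V_L})$. Two types therefore cost a factor $e/(e-1)$. For $n$ workers with worst-case loads and a square matrix of order at least $n$, the factor is $(1+o(1))\ln(\ln n/\ln\beta)$ if each worker communicates at most $\beta$ times the square root of its load, where $3\le\beta=n^{o(1)}$. If also $\beta\to\infty$, the same expression is the optimal worst-case slowdown of a deterministic, nonadaptive scheme that does not know the workers' speeds.

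A new linear code attains these values. The converses hold for all exact one-round schemes over the reals whose encoders and worker computations are twice continuously differentiable near some input, with arbitrary decoders. We also give order-optimal bounds for linear block codes of MatDot type.

**Index Terms:** Coded computation, heterogeneous clusters, recovery threshold, communication cost.

## I. Introduction

The machines in a computing cluster differ in size, and it is hard to predict which of them will be late. Coded computation deals with late machines by assigning redundant tasks, so that the master can finish without hearing from everyone [2].

Reisizadeh, Prakash, Pedarsani and Avestimehr [1] carried this idea to unequal machines. Their HCMM scheme computes $\mathbf{Ax}$ by giving each worker a suitable number of random combinations of the rows of $\mathbf A$. The master can decode as soon as the returned loads add up to the size of $\mathbf A$, whichever machines they come from. This additivity underlies their analysis of the aggregate return, as well as later work on load allocation [3], [4] and rateless coding [5].

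HCMM sends all of $\mathbf x$ to every worker, however small. A worker holding a square tile of $\ell$ entries would need to receive and return only $\sqrt\ell$ numbers. For this reason, uncoded algorithms for heterogeneous platforms use nearly square tiles of different sizes [6]. Coding with short inputs began with Short-Dot [7]. For *identical* tiles forming a $k\times p$ grid, entangled polynomial codes [8] and generalized PolyDot codes [9] decode from any $kp+p-1$ workers. Their overhead vanishes as $k$ grows, so on a homogeneous cluster efficient communication is essentially free.

Several constructions accommodate unequal workers by giving the stronger ones more subtasks of a common width [10]–[12]. A worker's output then grows linearly with its load. Hierarchical codes [13], [14] and flexible codes [15] combine layers with different thresholds, and the layers in [15] may use different partitions. They are designed to exploit partial work or a varying number of stragglers. For $L$ different widths, the direct approach is a separate entangled polynomial code for each width, which can require $L$ times the size of $\mathbf A$. We know of no earlier converse showing that mixing widths forces any loss.

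In this paper we ask whether the additivity of HCMM can be combined with the communication of square tiles. It cannot. For $L$ plentiful types with well-separated widths, the optimal overhead tends to a constant $V_L$, with $V_2=e/(e-1)$ and $V_L\sim\ln L$. For $n$ workers with worst-case loads, large square matrices, and communication at most a constant $\beta\ge3$ times the square root of the load, it is $(1+o(1))\ln\ln n$.

The obstruction is as follows. Workers with wide tiles return too few numbers to help resolve the unwanted terms produced by workers with narrow tiles. The narrow workers must therefore make progress on their own. We prove that they can do so essentially only on data that they store redundantly, and that redundancy cannot be cheap at every response rate at once. This bound is related to the converses for priority encoding transmission [16] and multilevel diversity coding [17], but here the data to be recovered are not prescribed and may depend on who responds. To cover nonlinear schemes we use mixed second derivatives, an idea due to Abelson [18].

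The matching code uses the polynomials of [8], [9], priority layers as in [16], and Cauchy-type coefficients as in [19]. It adds two ingredients. The polynomials of different widths are nested, so that anything decoded from narrow workers can be cancelled from all wider workers' results. The layers of different types are also statistically independent, so that each cancellation shrinks every later layer in the same proportion.

We further treat unknown speeds, and sums of matrix products as computed by MatDot codes [20] and polynomially coded regression [21].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\ell(S)=\sum_{i\in S}\ell_i$. For positive sequences, $a\ll b$ means $a/b\to0$.

## II. Problem Formulation and Main Results

### A. Computation Model

The master wants $\mathbf{Ax}$, where $\mathbf A\in\mathbb R^{r\times m}$ and $\mathbf x\in\mathbb R^m$. Let $N=rm$. Worker $i\in[n]$ has a *load* $\ell_i$, an input length $u_i$ and an output length $v_i$. Loads are counted in stored entries, so one row in [1] is a load of $m$.

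**Definition 1.** A *task* for worker $i$ consists of maps $\phi_i:\mathbb R^{r\times m}\to\mathbb R^{\ell_i}$, $\psi_i:\mathbb R^m\to\mathbb R^{u_i}$ and $f_i:\mathbb R^{\ell_i}\times\mathbb R^{u_i}\to\mathbb R^{v_i}$. Its result is
$$\mathbf y_i=f_i\big(\phi_i(\mathbf A),\psi_i(\mathbf x)\big).$$
A *scheme* assigns a task to every worker in such a way that, for at least one pair $(\mathbf A,\mathbf x)$, all these maps are $C^2$ near their arguments. A set $S$ is *decodable* if some function of $\mathbf x$ and $\mathbf y_S=(\mathbf y_i)_{i\in S}$ equals $\mathbf{Ax}$ for all $\mathbf A,\mathbf x$.

The smoothness condition prevents packing many real numbers into one. Nothing is assumed about the decoder.

A *tile worker* has $\ell_i=u_iv_i$, which lets it multiply a coded $v_i\times u_i$ matrix by a coded vector. We call $u_i$ its *width* and $v_i$ its *height*. Our converses do not assume that it uses its resources in this way. In HCMM every worker has width $m$.

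### B. Network Model

Tasks are fixed before it is known who will respond. The master sends $\psi_i(\mathbf x)$ to worker $i$ and receives the results of some set $S$. Workers do not communicate with each other.

We call a scheme *$\beta$-lean* if $u_i+v_i\le\beta\sqrt{\ell_i}$ for all $i$. Square tiles have $\beta=2$, whereas HCMM with $r=m$ and loads $N/n$ has $\beta\ge\sqrt n$.

To model unknown speeds we use *streaming schemes*. Such a scheme fixes, for each worker and each integer $\ell\ge0$, a task of load $\ell$ recording everything the worker has completed after $\ell$ units of work. Later tasks include the results of earlier ones. It is $\beta$-lean if every choice of one task per worker is a $\beta$-lean scheme. At time $t$, a worker of speed $s_i\ge0$ has reached $\ell=\lfloor s_it\rfloor$. Let $T$ be the first time at which the results are decodable. Perfect load balancing would take $T_{\sf ideal}=N/\sum_is_i$.

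### C. Problem Formulation

The *threshold* of a scheme is
$$\max\{\ell(S)/N:\ S\text{ is not decodable}\}.$$
Every set with a larger normalized load is decodable. Let $\theta^*$ be the least threshold of any scheme on a given cluster. Deleting workers cannot increase $\theta^*$.

For a given matrix size, we also consider
$$\theta(n,\beta)=\sup_{\ell_1,\dots,\ell_n}\ \inf_{\beta\text{-lean schemes}}\text{threshold},\qquad 
\Gamma(n,\beta)=\inf_{\beta\text{-lean streaming schemes}}\ \sup_{\mathbf s\ne0}\frac{T}{T_{\sf ideal}}.$$
In both problems the designer chooses the input and output lengths.

### D. Main Results

Define
$$V_1=1,\qquad V_{L+1}=\frac{V_L}{1-e^{-V_L}}.\tag{1}$$
The sequence begins $1,\ 1.582,\ 1.991,\ 2.306$. The Appendix shows that it is increasing, that $V_L\le L$, and that $V_L=\ln L+\ln\ln L+o(1)$.

**Theorem 1.** *Fix $L$. Consider a sequence of clusters of tile workers of $L$ types, whose widths satisfy $1\ll w_1\ll\dots\ll w_L\ll m$. Suppose that $\min_iv_i\to\infty$, that $\max_iv_i\ll r$, and that each type has total load at least $V_LN$. Then $\theta^*\to V_L$, and linear codes attain this limit.*

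*Remark 1.* The case $L=1$ shows that unequal loads alone cost nothing. The loss comes from unequal widths, together with uncertainty about which type will straggle. If the return of each type were known, each could be given its own horizontal band of $\mathbf A$.

A loss appears at any fixed ratio of widths.

**Theorem 2.** *Consider tile workers of two widths with $1\ll w_1\ll m$ and $w_1/w_2\to\kappa\in[0,1)$. Suppose that $\max_i\ell_i\ll N$ and that each type has total load at least $2N$. Then*
$$\liminf\theta^*\ \ge\ \frac1{1+\kappa-e^{\kappa-1}}\ >\ 1.$$

The next two theorems place no restriction on the number of types.

**Theorem 3.** *Let $r=m\ge n\to\infty$ and $3\le\beta=n^{o(1)}$. Then*
$$\theta(n,\beta)=(1+o(1))\ln\frac{\ln n}{\ln\beta}.$$

*Remark 2.* A bounded threshold on all clusters therefore requires communication exceeding that of square tiles by a power of $n$.

**Theorem 4.** *Let $r=m\ge n\to\infty$, $\beta\to\infty$ and $\beta=n^{o(1)}$. Then*
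$$\Gamma(n,\beta)=(1+o(1))\ln\frac{\ln n}{\ln\beta}.$$

*Remark 3.* The upper bound holds for every speed vector. It therefore also bounds $\mathbb E[T]/\mathbb E[T_{\sf ideal}]$ under any joint distribution of speeds, including those given by the shifted exponential and Weibull models of [1].

## III. The Proposed Nested Code

In this section all workers are tile workers, with widths in a chain $w_1\mid w_2\mid\dots\mid w_L\mid m$. Let $h_j$ be the largest height of type $j$, with $h_j=0$ for an empty type. Fix an integer $q\ge10$, put $M=qL$, and assume
$$r\ge M^7,\qquad v_i\ge M^2\ \text{ for all }i.\tag{2}$$

### A. Nested Polynomials

Divide $\mathbf A$ into $K=\lceil r/q\rceil$ *chunks* of $q$ rows, padding with zero rows. Concatenate the rows of chunk $c$ into $\mathbf a_c\in\mathbb R^{qm}$. Index vectors from $0$, treat out-of-range entries as zero, and let
$$\gamma_c(s)=\sum_{t=0}^{m-1}a_c[s+t]\,x[t].$$
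The desired outputs of the chunk are $\gamma_c(0),\gamma_c(m),\dots,\gamma_c((q-1)m)$.

For type $j$, put $p=m/w_j$. Cut $\mathbf a_c$ and $\mathbf x$ into consecutive blocks $\mathbf a_c^{(b)}$ and $\mathbf x^{(b)}$ of length $w_j$, and define
$$\mathbf a_{c,j}(z)=\sum_{b=0}^{qp-1}\mathbf a_c^{(b)}z^b,\qquad \mathbf x_j(z)=\sum_{b=0}^{p-1}\mathbf x^{(b)}z^{p-1-b}.$$
Their inner product is
$$G_{c,j}(z)=\sum_{b=1-p}^{qp-1}\gamma_c(bw_j)\,z^{b+p-1},$$
which has degree less than $D_j=(q+1)m/w_j$. Since the widths divide one another, *$G_{c,j}$ determines $G_{c,j'}$ for all $j'>j$, as well as the desired outputs of the chunk.*

### B. Layers and Encoding

Give each chunk labels $\lambda_1(c),\dots,\lambda_L(c)\in[M]$. *Layer $(j,k)$* consists of the chunks with $\lambda_j(c)=k$. We require that, for all $j\in[L]$, $k\in[M]$ and $k_1,\dots,k_{j-1}\in\{0,\dots,M-1\}$,
$$\big|\{c:\lambda_j(c)=k,\ \lambda_s(c)>k_s\ \forall s<j\}\big|\le\frac KM\Big(\prod_{s<j}\Big(1-\frac{k_s}M\Big)+\frac1M\Big).\tag{3}$$
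There are fewer than $M^{2L}$ such constraints. By Hoeffding's inequality and $K\ge M^6$, independent uniform labels violate each with probability at most $e^{-2K/M^4}\le M^{-2L}$. Suitable labels therefore exist.

Put $U_j=V_{L-j+1}$ and $U_{L+1}=0$, and let
$$\tau_{jk}=U_j-U_{j+1}\Big(1-\frac kM\Big)\in(0,V_L],\qquad \pi_{jk}=\frac1{M\tau_{jk}}.$$
A worker $i$ of type $j$ devotes $\lfloor\pi_{jk}v_i\rfloor$ rows to layer $(j,k)$. These rows fit in its tile. Indeed, $\sum_k\pi_{Lk}=1$, and for $j<L$, (1) gives
$$\sum_k\pi_{jk}\le\int_0^1\frac{dy}{U_j-U_{j+1}(1-y)}=\frac1{U_{j+1}}\ln\frac{U_j}{U_j-U_{j+1}}=1.$$
Also $\pi_{jk}v_i\ge q$ by (2), so rounding down retains at least a fraction $1-1/q$.

Choose distinct points $z_i\in(-1,1)$. For each $c$ and $j$, choose a polynomial $P_{c,j}$ of degree $D_j$ with simple roots in $(1,\infty)$, using disjoint roots for different chunks. For layer $(j,k)$, let $d=\lfloor\pi_{jk}h_j\rfloor$ and let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. The equation $\mathsf T_d(\zeta)=z_i$ has $d$ distinct solutions in $(-1,1)$. Worker $i$ takes $\lfloor\pi_{jk}v_i\rfloor$ of them, and for each one stores the row
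$$\sum_{c:\,\lambda_j(c)=k}\frac{\mathbf a_{c,j}(z_i)}{P_{c,j}(\zeta)}.$$
It receives the single vector $\mathbf x_j(z_i)$ and returns its inner products with all stored rows.

### C. Decoding

**Lemma 1.** *Suppose that $G_{c,j}$ is known for all chunks of layer $(j,k)$ outside a set $E$. Then any $(|E|+d)D_j$ results of this layer determine $G_{c,j}$ for all $c\in E$.*

*Proof.* The results are values, at distinct points $\zeta$, of
$$\sum_{c:\,\lambda_j(c)=k}\frac{G_{c,j}(\mathsf T_d(\zeta))}{P_{c,j}(\zeta)}.$$
This function is a polynomial of degree less than $dD_j$ plus simple pole terms. Its residue at a root $\alpha$ of $P_{c,j}$ is $G_{c,j}(\mathsf T_d(\alpha))/P'_{c,j}(\alpha)$.

Subtract the known pole terms and multiply by $\prod_{c\in E}P_{c,j}$. What remains is a polynomial of degree less than $(|E|+d)D_j$, which we interpolate. This yields all residues. Since $\mathsf T_d$ is injective on $(1,\infty)$, we obtain each unknown $G_{c,j}$ at $D_j$ distinct points. ∎

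**Lemma 2.** *Under (2), the nested code has threshold at most*
$$\Big(1+\frac7q\Big)V_L+\frac{2q}r\sum_{j=1}^Lh_j.$$

*Proof.* Let $X_jN$ be the load returned by type $j$, and put
$$Y_j=\frac{(1-1/q)\,rX_j}{(q+1)K}-\frac{h_j}K-\frac{V_L}M.$$
The master processes the types from narrowest to widest. Suppose that it has decoded layers $(s,1),\dots,(s,k_s)$ for each $s<j$, with all $k_s<M$, and let $\rho_j=\prod_{s<j}(1-k_s/M)$. By nesting, it knows $G_{c,j}$ for all chunks in those layers.

By (3), layer $(j,k)$ has at most $(K/M)(\rho_j+1/M)$ unknown chunks. At least $(1-1/q)\pi_{jk}X_jN/w_j$ of its results have arrived. By Lemma 1, it can be decoded if
$$(1-1/q)\,rX_j\ge(q+1)\big(K\tau_{jk}(\rho_j+1/M)+h_j\big),$$
and hence if $Y_j\ge\rho_j\tau_{jk}$.

Since $\tau_{jk}$ is nondecreasing in $k$, this last condition holds on an initial segment $k=1,\dots,k_j$. If $k_j=M$, all chunks are decoded. Otherwise
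$$Y_j<\rho_j\tau_{j,k_j+1}\le\rho_jU_j-\rho_{j+1}U_{j+1}+V_L/M.$$
If decoding fails, this holds for every $j$, and telescoping gives $\sum_jY_j<(1+1/q)V_L$. Using $K\le(1+1/q)r/q$, we obtain
$$\sum_jX_j<\frac{(1+1/q)^2(1+2/q)}{1-1/q}\,V_L+\frac{q(q+1)}{q-1}\cdot\frac{\sum_jh_j}r.$$
For $q\ge10$ this is at most the stated bound. ∎

## IV. The Converse and Proofs of Theorems 1 and 2

### A. Reduction to Bilinear Forms

Let $\mathcal H\subseteq\mathbb R^{r\times m}$ be a subspace. For a space $W$ of bilinear forms on $\mathcal H\times\mathbb R^m$, define
$$\operatorname{supp}W=\operatorname{span}\{g(\cdot,\mathbf h):g\in W,\ \mathbf h\in\mathbb R^m\}\subseteq\mathcal H^*.$$
The support of a single form has dimension equal to its rank. Let $\mathcal C$ be the span of the $r$ coordinates of $(\mathbf H,\mathbf h)\mapsto\mathbf{Hh}$. Given spaces $W_i$, write $W_S=\sum_{i\in S}W_i$.

**Lemma 3.** *For every scheme there are a subspace $\mathcal H$ of dimension at least $N-\sum_iv_i$ and spaces $W_i$ of forms on $\mathcal H\times\mathbb R^m$ such that:*

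1. *$\dim W_i\le v_i$, $\dim\operatorname{supp}W_i\le\ell_i$, and each form in $W_i$ has rank at most $u_i$;*
2. *$\mathcal C\subseteq W_S$ for every decodable $S$.*

*Proof.* Let $J_S(\mathbf A,\mathbf x)$ be the derivative of $\mathbf y_S$ with respect to $\mathbf A$. A continuous matrix function attains its maximum rank on an open set. By shrinking once for each $S$, we find a nonempty open set on which the scheme is $C^2$ and every $J_S$ has constant rank. Fix $(\mathbf A_0,\mathbf x_0)$ in this set.

Let $\mathcal H=\ker J_{[n]}(\mathbf A_0,\mathbf x_0)$. Let $W_i$ be spanned by the coordinates of the mixed derivative $\partial_{\mathbf x}\partial_{\mathbf A}\mathbf y_i$ at this point, restricted to $\mathcal H\times\mathbb R^m$. By the chain rule, these forms depend on $(\mathbf H,\mathbf h)$ only through $\phi_i'(\mathbf A_0)\mathbf H\in\mathbb R^{\ell_i}$ and $\psi_i'(\mathbf x_0)\mathbf h\in\mathbb R^{u_i}$. This proves the first claim.

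Let $S$ be decodable and let $\mathbf x$ be near $\mathbf x_0$. By the constant rank theorem, each $\mathbf H\in\ker J_S(\mathbf A_0,\mathbf x)$ is tangent to a curve of matrices on which $\mathbf y_S$ is constant. Then $\mathbf{Ax}$ is constant on that curve, so $\mathbf{Hx}=0$. Consequently
$$\mathbf{Hx}=B(\mathbf x)J_S(\mathbf A_0,\mathbf x)\mathbf H\qquad\text{for all }\mathbf H\in\mathbb R^{r\times m},$$
where $B(\mathbf x)$ is the map $\mathbf H\mapsto\mathbf{Hx}$ composed with the pseudoinverse of $J_S(\mathbf A_0,\mathbf x)$. Constant rank makes $B$ continuously differentiable.

Differentiate this identity at $\mathbf x_0$ in the direction $\mathbf h$. For $\mathbf H\in\mathcal H$, the term containing the derivative of $B$ vanishes. This leaves $\mathbf{Hh}=B(\mathbf x_0)\,\partial_{\mathbf x}\partial_{\mathbf A}\mathbf y_S(\mathbf H,\mathbf h)$, which is the second claim. ∎

### B. The Progress of One Type

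The next lemma is the central step. It gives a random response level at which a group's expected progress is about its smallest response, although its expected response is larger.

**Lemma 4.** *Let $\mathcal L$ and $W_i$, $i\in I$, be spaces of forms. Suppose that $\dim\operatorname{supp}W_i\le\ell_i$ and that each form in each $W_i$ has rank at most $w$. Let $S_t$ contain each $i\in I$ independently with probability $tN/\ell(I)$, and put*
$$\sigma(t)=\tfrac1N\,\mathbb E\dim\operatorname{supp}(\mathcal L\cap W_{S_t}).$$
*For $0<a\le b\le\ell(I)/N$, let $\xi$ have density $a/t^2$ on $[a,b)$ and mass $a/b$ at $b$. Then*
$$\mathbb E\,\xi=a+a\ln\frac ba,\qquad \mathbb E\,\sigma(\xi)\le a+\frac{w\dim\mathcal L}N.$$

*Proof.* The first formula is a direct integration. For the second, let
$$Z_S=\operatorname{supp}W_S,\qquad F(S)=\dim Z_S,\qquad Q(S)=\dim(\mathcal L\cap W_S).$$
Write $\Delta_iF(S)=F(S)-F(S\setminus i)$, and similarly for $Q$. Consider the natural map
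$$\Pi:Z_S\to\bigoplus_{i\in S}Z_S/Z_{S\setminus i}.$$
The space $\operatorname{supp}W_i$ maps onto the $i$th summand and to zero in the others. Hence $\Pi$ is onto, and its kernel has dimension $F(S)-\sum_{i\in S}\Delta_iF(S)$.

Fix $i\in S$, and extend a basis of $\mathcal L\cap W_{S\setminus i}$ to a basis of $\mathcal L\cap W_S$. The original basis forms are supported in $Z_{S\setminus i}$. Each of the $\Delta_iQ(S)$ added forms is a form in $W_i$ plus a form in $W_{S\setminus i}$, so its support has dimension at most $w$ modulo $Z_{S\setminus i}$. The $i$th component of $\Pi$ therefore has rank at most $w\Delta_iQ(S)$ on $\operatorname{supp}(\mathcal L\cap W_S)$. By rank–nullity,
$$\dim\operatorname{supp}(\mathcal L\cap W_S)\le F(S)-\sum_{i\in S}\Delta_iF(S)+w\sum_{i\in S}\Delta_iQ(S).\tag{4}$$

Put $\bar F(t)=\mathbb EF(S_t)/N$ and $\bar Q(t)=\mathbb EQ(S_t)/N$. Differentiating with respect to the inclusion probabilities gives the Margulis–Russo identity $\mathbb E\sum_{i\in S_t}\Delta_iF(S_t)=Nt\bar F'(t)$, and likewise for $Q$. Thus (4) implies
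$$\frac{\sigma(t)}{t^2}\le-\Big(\frac{\bar F(t)}t\Big)'+\frac{w\,\bar Q'(t)}t.$$
We have $\sigma(t)\le\bar F(t)\le t$, and $\bar Q$ is nondecreasing with values in $[0,\dim\mathcal L/N]$. Therefore
$$\mathbb E\,\sigma(\xi)=a\int_a^b\frac{\sigma(t)}{t^2}\,dt+\frac ab\sigma(b)\le\bar F(a)+w\int_a^b\frac at\,\bar Q'(t)\,dt\le a+\frac{w\dim\mathcal L}N.\qquad∎$$

### C. Combining the Types

**Lemma 5.** *Partition a cluster into groups $I_1,\dots,I_L$, with $u_i\le w_j$ for $i\in I_j$. Put*
$$\eta_0=\frac1N\sum_iv_i,\qquad \eta_j=\frac{w_j}N\Big(r+\sum_{i\in I_{j+1}\cup\dots\cup I_L}v_i\Big),\qquad \eta=\sum_{j=0}^{L-1}\eta_j.$$

*(a) Suppose that $\ell(I_j)\ge\theta N>0$ for all $j$. For every scheme there are response probabilities, one per group, such that under independent responses the responding set $S$ satisfies*
$$\mathbb E\,\ell(S)=\theta N,\qquad \Pr[S\text{ is decodable}]\le\theta/V_L+\eta.$$

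*(b) Along any sequence of clusters in which $\ell(I_j)\ge V_LN$ for all $j$, $\eta\to0$ and $\max_i\ell_i\ll N$, we have $\theta^*\ge(1-o(1))V_L$. Here $L$ may vary.*

*Proof.* Take $\mathcal H_0=\mathcal H$ and $W_i$ from Lemma 3. Let $S_j=S\cap I_j$ and $\mathcal L_j=\mathcal C+W_{I_{j+1}\cup\dots\cup I_L}$, so that $w_j\dim\mathcal L_j\le\eta_jN$.

We construct subspaces $\mathcal H_0\supseteq\dots\supseteq\mathcal H_L$. For $j<L$, restrict $\mathcal L_j$ and $W_{S_j}$ to $\mathcal H_{j-1}\times\mathbb R^m$, and intersect the restricted spaces. Let $\mathcal H_j$ be the common kernel of the support of this intersection. Finally, let $\mathcal H_L$ be the common kernel in $\mathcal H_{L-1}$ of $\operatorname{supp}W_{S_L}$.

If $S$ is decodable, we claim that $\mathcal C\subseteq W_{S_{j+1}\cup\dots\cup S_L}$ after restriction to $\mathcal H_j$. For $j=0$ this is Lemma 3. For the induction step, write $c\in\mathcal C$ on $\mathcal H_{j-1}$ as $g+g'$, with $g\in W_{S_j}$ and $g'\in W_{S_{j+1}\cup\dots\cup S_L}$. If $j<L$, then $g=c-g'$ also lies in the restriction of $\mathcal L_j$, so it vanishes on $\mathcal H_j$. If $j=L$, it vanishes on $\mathcal H_L$ by definition. This proves the claim.

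In particular, decodability forces $\mathbf{Hh}=0$ on $\mathcal H_L\times\mathbb R^m$, that is, $\mathcal H_L=0$. Writing $\rho_j=\mathbb E\dim\mathcal H_j/N$, we obtain
$$\Pr[S\text{ is not decodable}]\ge\rho_L.\tag{5}$$

We now choose the expected loads $t_jN$ of the sets $S_j$ in order. Put $b_j=\theta-t_1-\dots-t_j$ and, for $j<L$,
$$\delta_j=\rho_j-b_j/V_{L-j}.$$
Initially $\delta_0\ge1-\eta_0-\theta/V_L$. At step $j<L$, let $b=b_{j-1}$, $V=V_{L-j}$ and $a=be^{-V}$. If $b=0$, take $t_j=0$, which gives $\delta_j=\delta_{j-1}$.

Otherwise, let $\sigma(t)$ be the value of $\rho_{j-1}-\rho_j$ when $t_j=t$. The space $\mathcal H_{j-1}$ is independent of $S_j$, and restriction preserves the hypotheses of Lemma 4. Applying that lemma conditionally on $\mathcal H_{j-1}$ and averaging gives
$$\mathbb E\big[\sigma(\xi)-\xi/V\big]\le a+\eta_j-\frac{a(1+V)}V=\eta_j-\frac aV.$$
Fix $t_j\in[a,b]$ with $\sigma(t_j)-t_j/V\le\eta_j-a/V$. Then, by (1),
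$$\delta_j=\rho_{j-1}-\sigma(t_j)-\frac{b-t_j}V\ \ge\ \rho_{j-1}-b\,\frac{1-e^{-V}}V-\eta_j=\delta_{j-1}-\eta_j.$$
At the last step take $t_L=b_{L-1}$. Then $\rho_L\ge\rho_{L-1}-t_L=\delta_{L-1}\ge1-\theta/V_L-\eta$, and (5) proves (a).

For (b), fix $\epsilon\in(0,1/2)$ and apply (a) with $\theta=(1-\epsilon)V_L$. The set $S$ is undecodable with probability at least $\epsilon-o(1)$. The variance of $\ell(S)/N$ is at most $\theta\max_i\ell_i/N$. By Chebyshev's inequality, $\ell(S)\ge(1-2\epsilon)V_LN$ with probability $1-o(1)$. Some set therefore has both properties. ∎

### D. Proofs of the Theorems

*Proof of Theorem 1.* For the lower bound, delete workers until each type has load between $V_LN$ and $(V_L+1)N$. This is possible because $\max_i\ell_i\ll N$. Type $j$ then has at most $(V_L+1)N/w_j$ outputs. Hence $\eta_0=O(1/w_1)$ and $\eta_j=O(w_j/m+w_j/w_{j+1})$, and Lemma 5(b) applies.

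For the upper bound, successively round each width down to a multiple of the preceding rounded width. Pad $\mathbf A$ with zero columns, and $\mathbf x$ with zeros, so that the last width divides $m$. These steps change the loads and $N$ by factors $1+o(1)$. For each fixed $q$, condition (2) eventually holds and $\sum_jh_j/r\to0$. Lemma 2 gives $\limsup\theta^*\le(1+7/q)V_L$, and $q$ is arbitrary. ∎

*Proof of Theorem 2.* Let $\chi=1+\kappa-e^{\kappa-1}\in[1-1/e,1)$. Fix $0<\theta<1/\chi$ and put $a=\theta e^{\kappa-1}$. Keep just enough workers of the two types to reach loads $\theta N$ and $(\theta-a)N$, respectively. Then $\eta_0=o(1)$ and $\eta_1=\kappa(\theta-a)+o(1)$.

Use the subspaces from the proof of Lemma 5 with $L=2$. Lemma 4 with $b=\theta$ gives a $t_1\in[a,\theta]$ such that
$$\sigma(t_1)-t_1\le\eta_1-(1-\kappa)a=\kappa\theta-a+o(1).$$
The choice $t_2=\theta-t_1\le\theta-a$ is feasible, and
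$$\rho_2\ge1-\eta_0-\sigma(t_1)-t_2\ge1-\chi\theta-o(1).$$
By (5), decoding fails with probability bounded away from zero. Since $\ell(S)/N\to\theta$ in probability, $\liminf\theta^*\ge\theta$. ∎

## V. Generalization to Arbitrary Loads and Unknown Speeds and Proofs of Theorems 3 and 4

Throughout this section $\Lambda=\ln n/\ln\beta$, which tends to infinity.

*Proof of Theorem 3.* We begin with the upper bound, which needs only $m\ge n^{2/3}$. A worker with $\ell_i\ge N$ is given the whole problem. Workers with $\ell_i<N/n$ are left idle, which adds at most $1$ to the threshold.

Let $R=\lfloor\beta\rfloor-1\ge2$ and $J=\lceil\log_R\sqrt n\rceil$. Pad the number of columns to the next multiple $m'$ of $R^J$, so that $m'=(1+o(1))m$. We use the widths $m'/R^k$ for $0\le k\le J$. There are $L=J+1=O(\Lambda)$ of them.

Give each remaining worker the smallest of these widths satisfying $u_i\ge\sqrt{\ell_i}$, and the height $v_i=\lfloor\ell_i/u_i\rfloor$. Then $u_i\le R\sqrt{\ell_i}$ and $v_i\le\sqrt{\ell_i}$, so the scheme is $\beta$-lean. All heights are at least $n^{1/6-o(1)}$, so $u_iv_i=(1-o(1))\ell_i$. Moreover, $v_i\le u_i$ gives $\sum_jh_j\le2m'$.

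With $q=10+\lceil\sqrt{\ln\Lambda}\rceil$, condition (2) holds for large $n$. Lemma 2 bounds the threshold by $(1+o(1))V_L+O(q)\le(1+o(1))\ln\Lambda$.

For the lower bound, take instead
$$R=\lceil\beta^2\Lambda^3\rceil,\qquad L=\Big\lfloor\frac{\ln n}{4\ln R}\Big\rfloor,\qquad k_j=\Big\lfloor\frac m{R^L}\Big\rfloor R^{j-1}.$$
Then $\Omega(\Lambda/\ln\Lambda)\le L\le\Lambda$ and $k_1\ge mn^{-1/4}/2$. Let group $j$ consist of $\lceil LN/k_j^2\rceil$ workers of load $k_j^2$. This uses $O(L^2\sqrt n)\le n$ workers. The others get load zero and are discarded.

In any $\beta$-lean scheme, the inputs in group $j$ have length at most $\beta k_j$, and the group has at most $2\beta LN/k_j$ outputs. Hence
$$\eta=O\Big(\frac{\beta L}{k_1}+\frac{\beta^2L^2}R\Big)\to0,\qquad \max_i\frac{\ell_i}N\le R^{-2}\to0.$$
By Lemma 5(b), the threshold is at least $(1-o(1))V_L=(1-o(1))\ln\Lambda$. ∎

*Proof of Theorem 4.* Given a streaming scheme, consider its tasks at the loads $\ell_i$ used in the preceding lower bound. They have an undecodable set $S$ with $\ell(S)\ge(1-o(1))N\ln\Lambda$. Set $s_i=\ell_i$ on $S$ and $s_i=0$ elsewhere. Then $T\ge1$ and $T_{\sf ideal}=N/\ell(S)$, which proves the lower bound.

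For the upper bound, put $\epsilon=\beta^{-1/2}$ and give each worker a list of pieces. The first has load $\lceil N/n\rceil$. Each later piece has load $\lceil\epsilon\ell\rceil\le2\epsilon\ell$, where $\ell$ is the total load before it. The list ends with its first piece of load at least $N$.

There are $n^{1+o(1)}$ pieces in all. Treat them as separate workers, and apply the construction of Theorem 3 with $\sqrt\beta$ in place of $\beta$. Its threshold is $\theta\le(1+o(1))\ln\Lambda$.

Cumulative loads grow by a factor of at least $1+\epsilon$. For large $n$, a prefix of total load $\ell$ therefore communicates at most
$$\sqrt\beta\Big(\sqrt\ell+\sum_{k\ge1}\sqrt{2\epsilon\ell(1+\epsilon)^{-k}}\Big)=O(\beta^{3/4}\sqrt\ell)\le\beta\sqrt\ell$$
numbers, so the streaming scheme is $\beta$-lean.

A worker that finishes its list has computed $\mathbf{Ax}$. If none has finished by time $t$, the completed pieces have total load at least $t\sum_is_i/(1+2\epsilon)-2N$. Hence $T\le(1+2\epsilon)(\theta+3)T_{\sf ideal}$. ∎

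## VI. Generalization to Sums of Matrix Products

We now consider computing $\sum_{t=1}^m\mathbf A_t\mathbf B_t$. This covers a matrix product split along its inner dimension [20], and the term $\sum_t\mathbf a_t(\mathbf a_t^\top\mathbf x)$ of a least-squares gradient [21]. Here a message has the size of the final answer, whatever the worker's load.

In a *linear block code with $v$ messages*, worker $i$ holds $\ell_i$ linear combinations of the $\mathbf A_t$ and $\ell_i$ of the $\mathbf B_t$. It returns $v$ fixed linear combinations of their pairwise products. Each message is thus described by an $m\times m$ coefficient matrix of rank at most $\ell_i$. A set is decodable if the span of its coefficient matrices contains the identity. Thresholds are normalized by $m$.

With equal loads $\ell$, a MatDot code uses one message and decodes from any $2\lceil m/\ell\rceil-1$ workers [20]. In particular, a total load of $3m$ always suffices.

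**Theorem 5.** *Let $m\ge n^2$. For worst-case loads on $n$ workers, the optimal threshold among linear block codes is $\Theta(\log n)$ if $v=1$. It is $\Theta(\log\log n)$ if $3\log_2n\le v\le(\log n)^{O(1)}$.*

*Proof.* For the upper bounds, workers with load at least $m$ solve the whole problem, and those with load below $m/n$ stay idle. Round the other loads down to powers of two. This gives at most $L=\lceil\log_2n\rceil+1$ classes. A separate MatDot code for each class has threshold at most $6L+1$.

With $2L$ messages, first apply an outer MatDot code in which any $2L-1$ tasks suffice and each task is a sum of $\lceil m/L\rceil\le2m/L$ products. Give each class $2L$ outer tasks of its own, and let $H=\sum_{k=1}^{2L}1/k$. A worker of rounded load $\ell$ spends $\lfloor\ell/(kH)\rfloor\ge\ell/(2kH)$ on an inner MatDot code for the $k$th task of its class.

A class returning rounded load $X_jm$ then completes each of its tasks with $k\le X_jL/(12H)$. Failure implies $\sum_j\big(X_jL/(12H)-1\big)<2L$, so $\sum_jX_j<36H$. The threshold is at most $72H+1=O(\log\log n)$.

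For the lower bound with $v=1$, let $L=\lfloor\frac12\log_2n\rfloor$. Give class $j\in[L]$ a total of $L2^j$ workers of load $\lfloor m/2^j\rfloor$, and give all other workers load zero. If some class is undecodable, the threshold is at least $L/2$.

Otherwise, the matrices of class $j$ span a space containing the identity. By their ranks, this space has dimension at least $2^j$. Starting with the identity, we can therefore add $2^{j-1}$ matrices from class $j$, for $j=1,\dots,L$ in turn, while preserving linear independence. The chosen workers are undecodable and have total load at least $Lm/4$.

For polylogarithmic $v$, take scalar blocks. The code becomes a scheme with $r=1$, $u_i=\ell_i$ and $v_i=v$, in which its decodable sets remain decodable. Let $R=\lceil v\ln^3n\rceil$, $L=\lfloor\ln n/(2\ln R)\rfloor$ and $w_j=\lfloor m/R^L\rfloor R^{j-1}$. Give group $j$ a total of $\lceil Lm/w_j\rceil$ workers of load $w_j$. This uses $O(L^2\sqrt n)\le n$ workers, and $\eta=O(nv/m+L^2v/R)\to0$. Lemma 5(b) gives a threshold of at least $(1-o(1))V_L=(1-o(1))\ln\ln n$. ∎

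## VII. Conclusion

We determined the cost of combining coded workers whose tile widths differ. In the large-tile regime, $L$ plentiful types with well-separated widths cost exactly $V_L$. For worst-case loads, large square matrices and constant $\beta\ge3$, the cost is $(1+o(1))\ln\ln n$. Nested linear codes attain these values, and no scheme that is smooth near even one input improves on them asymptotically.

The exact threshold at a bounded ratio of widths remains open, as does a converse for arbitrary maps over finite alphabets. We have assumed exact arithmetic and have not studied the numerical conditioning of the nested code.

## References

[1] A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, "Coded computation over heterogeneous clusters," *IEEE Trans. Inf. Theory*, vol. 65, no. 7, 2019; arXiv:1701.05973.

[2] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

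[3] D. Kim, H. Park, and J. Choi, "Optimal load allocation for coded distributed computation in heterogeneous clusters," arXiv:1904.09496.

[4] Y. Sun, J. Zhao, S. Zhou, and D. Gündüz, "Heterogeneous coded computation across heterogeneous workers," arXiv:1904.07490.

[5] A. Mallick, M. Chaudhari, U. Sheth, G. Palanikumar, and G. Joshi, "Rateless codes for near-perfect load balancing in distributed matrix-vector multiplication," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 3, no. 3, 2019.

[6] O. Beaumont, V. Boudet, F. Rastello, and Y. Robert, "Matrix multiplication on heterogeneous platforms," *IEEE Trans. Parallel Distrib. Syst.*, vol. 12, no. 10, 2001.

[7] S. Dutta, V. Cadambe, and P. Grover, "Short-Dot: Computing large linear transforms distributedly using coded short dot products," *NIPS*, 2016.

[8] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

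[9] S. Dutta, Z. Bai, H. Jeong, T. M. Low, and P. Grover, "A unified coded deep neural network training strategy based on generalized PolyDot codes for matrix multiplication," arXiv:1811.10751.

[10] B. Hasırcıoğlu, J. Gómez-Vilardebó, and D. Gündüz, "Bivariate polynomial coding for efficient distributed matrix multiplication," arXiv:2001.07227.

[11] J. Gómez-Vilardebó, B. Hasırcıoğlu, and D. Gündüz, "Generalized multivariate polynomial codes for distributed matrix-matrix multiplication," arXiv:2411.14980.

[12] A. B. Das, A. Ramamoorthy, D. J. Love, and C. G. Brinton, "Distributed matrix computations with low-weight encodings," arXiv:2301.12685.

[13] N. Ferdinand and S. C. Draper, "Hierarchical coded computation," arXiv:1806.10250.

[14] S. Kiani, N. Ferdinand, and S. C. Draper, "Hierarchical coded matrix multiplication," arXiv:1912.06912.

[15] W. Li, Z. Chen, Z. Wang, S. A. Jafar, and H. Jafarkhani, "Flexible distributed matrix multiplication," arXiv:2107.10448.

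[16] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[17] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

[18] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, no. 2, 1980.

[19] Z. Jia and S. A. Jafar, "Cross subspace alignment codes for coded distributed batch computation," arXiv:1909.13873.

[20] S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe, and P. Grover, "On the optimal recovery threshold of coded matrix multiplication," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, 2020.

[21] S. Li, S. M. M. Kalan, Q. Yu, M. Soltanolkotabi, and A. S. Avestimehr, "Polynomially coded regression: Optimal straggler mitigation via data encoding," arXiv:1805.09934.

## Appendix

**Growth of $V_L$.** By (1),
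$$V_{L+1}-V_L=\frac{V_L}{e^{V_L}-1}\in(0,1).$$
Thus $V_L$ increases and $V_L\le L$. A finite limit would keep the increments bounded away from zero, so $V_L\to\infty$ and the increments tend to zero.

Let $\Phi(V)=e^V/V$, so that $\Phi'(V)=e^V(V-1)/V^2$. The mean value theorem gives $\Phi(V_{L+1})-\Phi(V_L)\to1$. Hence $e^{V_L}/V_L\sim L$, and taking logarithms yields $V_L=\ln L+\ln\ln L+o(1)$.
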